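# Matrix Step Sizes: A Near-Optimal Path-Length Bound for Exponentiated Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a tuning-free optimistic exponentiated gradient algorithm whose step sizes are matrices. Steinhardt & Liang (2014) bound the regret against a unit vector $v$ in terms of $v^\top Dv$, where $D$ is the sum of the squared errors of the hints. We replace $v^\top Dv$ by an explicit *effective path length* $\Gamma(v,D)$, which is never larger and can be polynomially smaller. For every spectrum of $D$, a lower bound shows that $\sqrt\Gamma$ is the right rate, up to two logarithmic factors. On one loss sequence in dimension three, our regret is $O(\log^2T)$, while the earlier algorithm has regret $\Omega(T^{1/4})$ for every step size. Our bounds involve neither the dimension nor the horizon. In the experts setting, they replace the factor $\log(nT)$ in the tuning-free bound of Chen, Luo & Wei (2021) by the logarithm of the experts' total path length.

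## 1. Introduction

The matrix exponentiated gradient algorithm learns over $n\times n$ positive semidefinite matrices of trace one. Its "experts" are the unit vectors $v$, and expert $v$ pays $v^\top Z_tv$ when the loss matrix is $Z_t$. Diagonal losses give ordinary learning from $n$ experts. Suppose the learner receives a hint $M_t$ for each loss, and let $D=\sum_{t=1}^T(Z_t-M_t)^2$. Steinhardt & Liang (2014) show that an adaptive, optimistic form of the algorithm, with step size $0<\eta\le\frac14$, has

$$\mathrm{Regret}(v)\le\frac{\log n}{\eta}+\eta\,v^\top Dv.\tag{1}$$

For diagonal losses and $M_t=Z_{t-1}$, this is their bound in terms of the path length $D_{ii}$ of the best expert. They leave open how to tune $\eta$. For experts, Chen et al. (2021) solve the tuning problem by giving each expert its own step size. They obtain, for all $i$ at once,

$$\mathrm{Regret}(e_i)=O\Big(\log(nT)+\sqrt{D_{ii}\log(nT)}\Big).\tag{2}$$

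One might expect a well-tuned version of (1) to be the best bound available in terms of $v$ and $D$. We show that it can be off by a polynomial factor. A small component of $v$ along a badly predicted direction can dominate $v^\top Dv$, yet a learner need pay very little for that component. To exploit this, we use a different step size in each direction, with the directions chosen from the data.

Write $L=\log(3+\operatorname{tr}D)$. Our algorithm has no parameters, and it guarantees for all unit vectors $v$ that

$$\mathrm{Regret}(v)=O\Big(\min\Big\{L+\sqrt{L\,v^\top Dv},\ \ L^2\big(1+\sqrt{\Gamma(v,D)}\big)\Big\}\Big).\tag{3}$$

The first term extends (2) to matrices and removes $n$ and $T$ from it. The second involves a new quantity $\Gamma(v,D)\le v^\top Dv$, and we prove that regret $\Omega(\sqrt\Gamma)$ is unavoidable. One consequence of (3) is that the square root can be moved onto the matrix:

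$$\mathrm{Regret}(v)=O\Big(L^2\,n^{1/4}\;v^\top(I+D)^{1/2}v\Big).\tag{4}$$

The exponent $\frac14$ is optimal.

Our contributions are:

- A loss sequence on which the algorithm behind (1) is polynomially suboptimal for every step size (Section 2).
- A dimension-free version of (1) that holds for many matrix step sizes simultaneously (Section 3).
- The tuning-free bound (3), which is our main result (Theorem 4.1).
- A lower bound that matches it up to $O(L^2)$ for every spectrum (Section 5).

**Related work.** Hints come from the optimistic framework of Rakhlin & Sridharan (2013). The closest work to ours, apart from Steinhardt & Liang (2014), is Chen et al. (2021), who combine second-order corrections with coordinatewise step sizes. They also treat general linear optimization, and we compare with those bounds in Section 4. Gong et al. (2025) give a tuning-free matrix algorithm with regret $O(\sqrt{T\,S(U\|I/n)})$ against a comparator $U$, where $S$ is the quantum relative entropy. Both papers contain relative-entropy refinements of the logarithmic factor, which we do not claim to subsume. Foster et al. (2018) bound the regret in matrix prediction by the variance term of matrix concentration inequalities.

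Several of our tools are borrowed. The squared-error correction, the treatment of hints, and the use of the Golden–Thompson inequality follow Steinhardt & Liang. Summing potentials over step sizes follows Koolen & van Erven (2015); see also Cutkosky (2019) on adding learners. Minsker (2017) uses $\exp(x)-1-x$ to remove the ambient dimension from matrix tail bounds. Preconditioning by sums of squared matrices appears in Shampoo and its successors (Gupta et al., 2018; Jiang et al., 2026). Our log-determinant estimate is the standard one of Hazan et al. (2007).

## 2. Two Measures of Path Length

**Setup.** In round $t$ the learner sees $M_t$, plays $W_t\succeq0$ with $\operatorname{tr}W_t=1$, and then sees $Z_t$. Hints and losses are symmetric, with operator norm $\|\cdot\|$ at most $1$. Put

$$E_t=Z_t-M_t,\qquad D_t=\sum_{s<t}E_s^2,\qquad D=D_{T+1},\qquad R=\sum_{t=1}^T\big(\operatorname{tr}(W_tZ_t)I-Z_t\big).$$

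The regret against $U\succeq0$ with $\operatorname{tr}U=1$ is $\mathrm{Regret}(U)=\operatorname{tr}(UR)$. For a unit vector we write $\mathrm{Regret}(v)=v^\top Rv$; the largest regret is always attained by such a comparator. Scalar functions act on symmetric matrices through their eigenvalues. The symbols $\lesssim$, $O$ and $\Omega$ hide universal constants only.

**Definition 2.1.** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $D$, and let $P_x$ project onto the span of the eigenvectors with eigenvalue at least $x$. For a unit vector $v$ and $x\ge0$, set

$$\mu(x)=\|P_xv\|^2,\qquad r(x)=\sum_{i=1}^n\min\{\lambda_i,\max(x,1)\}.$$

We call $\mu$ the *profile* of $v$. The *effective path length* of $v$ is

$$\Gamma(v,D)=\max_{0\le x\le y}\ \mu(x)\,\mu(y)\,\min\{y,\,r(x)\}.\tag{5}$$

The maximum exists, since raising $x$ and $y$ to the next eigenvalue does not decrease the expression. Markov's inequality gives $y\mu(y)\le v^\top Dv$, and hence $\Gamma(v,D)\le v^\top Dv$.

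To interpret (5), split $v$ along the eigenspaces of $D$. The regret is a quadratic form in $v$, so it is a sum of interactions between pairs of error levels $x\le y$. The bound (1) charges about $\sqrt y$ per unit of interaction. We will see that the charge can also be held to about $\sqrt{r(x)}$, however large $y$ is.

| Source | Setting | Step size | Regret against $v$, up to constants |
|---|---|---|---|
| Steinhardt & Liang (2014) | matrices | oracle | $\log n+\sqrt{v^\top Dv\,\log n}$ |
| Chen et al. (2021) | experts, $v=e_i$ | adaptive | $\log(nT)+\sqrt{v^\top Dv\,\log(nT)}$ |
| Gong et al. (2025) | matrices | adaptive | $\sqrt{T\log n}$ |
| Theorem 4.1 | matrices | adaptive | $\min\{L+\sqrt{L\,v^\top Dv},\ L^2(1+\sqrt\Gamma)\}$ |
| Theorem 5.1 (lower bound) | matrices | any | $\sqrt\Gamma$ |

*Table 1. Regret bounds against a single expert.*

The algorithm behind (1), with $M_t=Z_{t-1}$ and $Z_0=0$, is called AMEG-Path. It plays

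$$W_t\propto\exp\Big(-\eta\sum_{s<t}Z_s-\eta^2D_t-\eta Z_{t-1}\Big).$$

No sharper analysis or better choice of $\eta$ would give it the bound (3).

**Proposition 2.2.** *For $n=3$ and arbitrarily large $T$, there is a loss sequence on which AMEG-Path has regret $\Omega(T^{1/4})$ for every $\eta>0$. On the same sequence and with the same hints, Algorithm 2 below has regret $O(\log^2T)$.*

The proof is in Appendix A. The best expert in this sequence leans slightly toward a direction with large path length. A small step size learns too slowly, and a large one keeps the learner out of that direction for too long.

## 3. Optimistic Learning with Matrix Step Sizes

In this section we assume a known budget $B\ge16$ with $\operatorname{tr}D\le B$. Section 4 removes the assumption. We will need to control bilinear forms $p^\top Yq$ with different step sizes for $p$ and $q$, so we work with the dilation

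$$\widehat Y=\begin{pmatrix}0&Y\\Y&0\end{pmatrix}$$

of a symmetric matrix $Y$. Its largest eigenvalue is $\|Y\|$.

A *schedule* $H$ is a sequence of positive definite $2n\times2n$ matrices $\frac14I\succeq H_1\succeq H_2\succeq\cdots$, where $H_t$ is determined by the rounds before $t$. Fix a family $\mathcal H$ of at most $8B$ schedules that contains the constant schedule $\frac14I$. Let $\phi(x)=\exp(x)-1-x$ for $x\ge0$, and $\phi(x)=0$ for $x<0$. For symmetric $Y$, define

$$X^H_t(Y)=H_t^{1/2}\Big(\widehat Y-\sum_{s<t}\widehat E_sH_s\widehat E_s\Big)H_t^{1/2},\qquad \Psi_t(Y)=\frac1{B^2}\sum_{H\in\mathcal H}\operatorname{tr}\phi\big(X_t^H(Y)\big).$$

The function $\phi$ is convex, nondecreasing and continuously differentiable. Thus $\operatorname{tr}\phi$ is monotone in the semidefinite order, and $\Psi_t$ is convex and differentiable on the symmetric matrices.

> **Algorithm 1** Optimistic learning with matrix step sizes
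>
> Given: a budget $B$ and a family of schedules $\mathcal H$. Initialize $\Theta_1=0$.
>
> For $t=1,2,\dots$:
> 1. Receive $M_t$ and find a symmetric $Y_t$ minimizing $\lambda_{\max}(\Theta_t-M_t-Y)+\Psi_t(Y)$.
> 2. Play $W_t=\nabla\Psi_t(Y_t)$.
> 3. Observe $Z_t$ and set $\Theta_{t+1}=\Theta_t-Z_t$.

The constant schedule makes $\Psi_t$ grow exponentially in $\|Y\|$, so a minimizer exists. By first-order optimality, $W_t$ is a subgradient of $\lambda_{\max}$ at $\Theta_t-M_t-Y_t$. That is,

$$W_t\succeq0,\qquad\operatorname{tr}W_t=1,\qquad\operatorname{tr}\big(W_t(\Theta_t-M_t-Y_t)\big)=\lambda_{\max}(\Theta_t-M_t-Y_t).\tag{6}$$

In particular, $W_t$ is a legal play.

**Theorem 3.1.** *If $\operatorname{tr}D\le B$, then for Algorithm 1 there is a symmetric matrix $Y$ such that $R\preceq I+Y$ and, for every $H\in\mathcal H$,*

$$\widehat Y\preceq4\log(B)\,H_{T+1}^{-1}+\sum_{t=1}^T\widehat E_tH_t\widehat E_t.\tag{7}$$

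For a schedule of the form $H_t=\operatorname{diag}(G_t,G_t)$, testing (7) on vectors $(v,v)$ gives

$$\mathrm{Regret}(U)\le1+4\log(B)\operatorname{tr}(UG_{T+1}^{-1})+\sum_{t=1}^T\operatorname{tr}(UE_tG_tE_t).$$

The choice $G_t=\eta I$ has the form (1). The important feature of the theorem is that a single $Y$ serves all schedules. We may therefore split $v^\top Yv$ into pieces and bound each piece with a different schedule.

The proof uses a one-round inequality.

**Lemma 3.2.** *For every symmetric $Y$,*

$$\Psi_{t+1}(Y-E_t)\le\Psi_t(Y)-\operatorname{tr}\big(\nabla\Psi_t(Y)E_t\big)+\operatorname{tr}(E_t^2)/B.$$

*Proof.* Fix a schedule and put

$$X=X_t^H(Y),\qquad F=H_t^{1/2}\widehat E_tH_t^{1/2},\qquad C=H_{t+1}^{1/2}H_t^{-1/2}.$$

Then $\|F\|\le\frac12$, $\|C\|\le1$, and

$$X_{t+1}^H(Y-E_t)=C(X-F-F^2)C^\top.$$

Write $A_+$ for the positive part of a symmetric matrix $A$. We have $CAC^\top\preceq CA_+C^\top$, and the latter matrix has the same eigenvalues as $A_+^{1/2}C^\top CA_+^{1/2}\preceq A_+$. Hence $\operatorname{tr}\phi(CAC^\top)\le\operatorname{tr}\phi(A)$.

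Using also $X\preceq X_+$ and $\phi(x)\le\exp(x)-1-x$, we get

$$\begin{aligned}
\operatorname{tr}\phi\big(X^H_{t+1}(Y-E_t)\big)
&\le\operatorname{tr}\exp(X_+-F-F^2)-\operatorname{tr}(I+X_+-F-F^2)\\
&\le\operatorname{tr}\big(\exp(X_+)(I-F)\big)-\operatorname{tr}(I+X_+-F-F^2)\\
&=\operatorname{tr}\phi(X)-\operatorname{tr}(\phi'(X)F)+\operatorname{tr}F^2.
\end{aligned}$$

The second line uses the inequality $\operatorname{tr}\exp(A+A')\le\operatorname{tr}(\exp(A)\exp(A'))$ for symmetric $A,A'$ (Golden, 1965; Thompson, 1965), followed by $\exp(-x-x^2)\le1-x$ for $|x|\le\frac12$. The third line uses $\phi'(X)=\exp(X_+)-I$.

The term $\operatorname{tr}(\phi'(X)F)$ is the derivative of $\operatorname{tr}\phi(X_t^H(Y))$ in the direction $E_t$. Also $\operatorname{tr}F^2\le\frac1{16}\operatorname{tr}\widehat E_t^2=\frac18\operatorname{tr}E_t^2$. Sum over the at most $8B$ schedules and divide by $B^2$. □

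*Proof of Theorem 3.1.* Define

$$\Phi_t(\Theta)=\min_Y\{\lambda_{\max}(\Theta-Y)+\Psi_t(Y)\}.$$

By (6) and the convexity of $\Psi_t$, every symmetric $Y$ satisfies

$$\begin{aligned}
\lambda_{\max}(\Theta_t-Y)+\Psi_t(Y)&\ge\operatorname{tr}\big(W_t(\Theta_t-Y)\big)+\Psi_t(Y_t)+\operatorname{tr}\big(W_t(Y-Y_t)\big)\\
&=\Phi_t(\Theta_t-M_t)+\operatorname{tr}(W_tM_t).
\end{aligned}$$

Thus $\Phi_t(\Theta_t-M_t)\le\Phi_t(\Theta_t)-\operatorname{tr}(W_tM_t)$. Now use $Y_t-E_t$ as a candidate in the definition of $\Phi_{t+1}(\Theta_{t+1})$ and apply Lemma 3.2:

$$\begin{aligned}
\Phi_{t+1}(\Theta_{t+1})&\le\Phi_t(\Theta_t-M_t)-\operatorname{tr}(W_tE_t)+\operatorname{tr}(E_t^2)/B\\
&\le\Phi_t(\Theta_t)-\operatorname{tr}(W_tZ_t)+\operatorname{tr}(E_t^2)/B.
\end{aligned}$$

Since $\Phi_1(0)\le\Psi_1(0)=0$, summing gives $\sum_t\operatorname{tr}(W_tZ_t)+\Phi_{T+1}(\Theta_{T+1})\le1$. If $Y$ attains the minimum defining $\Phi_{T+1}(\Theta_{T+1})$, this reads

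$$R\preceq Y+\big(1-\Psi_{T+1}(Y)\big)I.\tag{8}$$

Let $\xi=\max_H\lambda_{\max}(X^H_{T+1}(Y))$. If $\xi\le4\log B$, then $Y$ satisfies (7), and (8) gives $R\preceq I+Y$.

Suppose instead that $\xi>4\log B$, so that $\xi>11$ and $B\le\exp(\xi/4)$. The constant schedule gives $\|Y\|\le4\xi+B/4$. Therefore

$$B^2\|Y\|\le4\xi\exp(\xi/2)+\tfrac14\exp(3\xi/4)\le\tfrac12\exp(\xi)\le\phi(\xi)\le B^2\Psi_{T+1}(Y).$$

Now (8) gives $R\preceq I$, and the theorem holds with the zero matrix in place of $Y$. □

## 4. Adapting to the Spectrum

**Choice of step sizes.** For $B$ a power of two, let $\mathcal H_B$ consist of the schedules

$$H_t=\eta\begin{pmatrix}(I+D_t/\tau)^{-1}&0\\0&I\end{pmatrix},\qquad\eta\in\Big\{\frac14,\frac18,\dots,\frac1B\Big\},\quad\tau\in\{1,2,4,\dots,B,\infty\}.\tag{9}$$

These are nonincreasing because $D_t$ is nondecreasing. There are $(\log_2B-1)(\log_2B+2)\le8B$ of them, and $\frac14I$ is among them. The upper block slows down in every direction whose accumulated error has passed $\tau$.

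> **Algorithm 2** Exponentiated gradient with adaptive matrix step sizes
>
> Let $B_k=16^{2^k}$ for $k\ge0$. Start Algorithm 1 with $B=B_0$ and the family $\mathcal H_B$.
>
> After each round, compute $\sum_s\operatorname{tr}E_s^2$ over the whole game so far. If it exceeds $B$, replace $B$ by the least $B_k$ that is at least this sum, and restart Algorithm 1 with the family $\mathcal H_B$.
>
> Each run computes its schedules and potentials from its own rounds only.

**Theorem 4.1 (Main theorem).** *For every $T$ and every sequence of losses and hints, Algorithm 2 satisfies, with $L=\log(3+\operatorname{tr}D)$,*

$$\mathrm{Regret}(U)\lesssim L+\sqrt{L\operatorname{tr}(UD)}\qquad\text{for all }U\succeq0\text{ with }\operatorname{tr}U=1,\tag{10}$$

$$\mathrm{Regret}(v)\lesssim L^2\big(1+\sqrt{\Gamma(v,D)}\big)\qquad\text{for all unit vectors }v.\tag{11}$$

*Both bounds remain true if $D$ is replaced throughout by any matrix $D'\succeq D$.*

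We first extract two bilinear estimates from Theorem 3.1. The second does not depend on the error in the direction $q$.

**Lemma 4.2.** *For Algorithm 2 there is a symmetric $Y$ with $R\preceq O(L)I+Y$ such that, for all unit vectors $p$ and $q$,*

$$|p^\top Yq|\lesssim L+\sqrt{L\,(p^\top Dp+q^\top Dq)},\tag{12}$$

$$|p^\top Yq|\lesssim L\sqrt{x+r(x)}\qquad\text{whenever }x\ge\max(1,p^\top Dp).\tag{13}$$

*The same holds with any $D'\succeq D$ in place of $D$.*

*Proof.* Consider one run with budget $B$, leaving out the round (if any) in which the budget is exceeded. For now, $D$ denotes the error matrix of these rounds and $Y$ the matrix given by Theorem 3.1. Put $\ell=4\log B$ and $G_t=(I+D_t/\tau)^{-1}$.

For the schedule (9) we have $\widehat E_tH_t\widehat E_t=\eta\operatorname{diag}(E_t^2,E_tG_tE_t)$. Testing (7) on $(p,\pm q)$ gives $2|p^\top Yq|\le\alpha/\eta+\eta\beta$, where

$$\alpha=\ell\Big(2+\frac{p^\top Dp}\tau\Big),\qquad\beta=p^\top Dp+\sum_tq^\top E_tG_tE_tq.$$

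Since $\alpha\ge1$ and $\beta\le2B$, the grid contains an $\eta$ within a factor of two of $\min\{\frac14,\sqrt{\alpha/\beta}\}$. Hence

$$|p^\top Yq|\lesssim\alpha+\sqrt{\alpha\beta}.$$

The choice $\tau=\infty$ gives (12) with $\ell$ in place of $L$.

Next we claim that, for $x\ge\max(1,p^\top Dp)$,

$$|p^\top Yq|\lesssim\ell+\sqrt{\ell\,\big(x+x\log\det(I+D/x)\big)}.\tag{14}$$

If $x\ge B$, then $q^\top Dq\le x$, and the claim follows from the bound just proved. Otherwise take the grid value $\tau\in[x,2x)$, so that $\alpha\le3\ell$. With $A_t=\tau I+D_t$, the eigenvalues of $A_t^{-1/2}E_t^2A_t^{-1/2}$ lie in $[0,4]$, where $z\le3\log(1+z)$. Therefore

$$\sum_tq^\top E_tG_tE_tq\le\tau\sum_t\operatorname{tr}(A_t^{-1}E_t^2)\le3\tau\sum_t\log\frac{\det A_{t+1}}{\det A_t}\le6x\log\det(I+D/x).$$

This proves (14).

Both estimates stay valid when the run's error matrix is replaced by a larger one. We may thus use the matrix $D$ of the whole game, or $D'$, in every run. The last budget is at most $\max\{16,(\operatorname{tr}D)^2\}$, and $\ell$ at least doubles between runs. So the sums over runs satisfy $\sum\ell\lesssim L$ and $\sum\sqrt\ell\lesssim\sqrt L$.

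Now let $Y$ be the sum of the runs' matrices. It satisfies (12), and (14) with $L$ in place of $\ell$. There are $O(L)$ runs, and each omitted round adds at most $2I$ to $R$, so $R\preceq O(L)I+Y$. Finally, for $x\ge1$ and each eigenvalue $\lambda$ of $D$, we have $x\log(1+\lambda/x)\le L\min(\lambda,x)$. Hence $x\log\det(I+D/x)\le L\,r(x)$, which gives (13). □

*Proof of Theorem 4.1.* We use only Lemma 4.2, so the argument applies equally to $D'$. For (10), apply (12) with $p=q$ to each eigenvector of $U$, and use the concavity of the square root.

For (11), write $v=\sum_{j=0}^Jv_j$. Here $v_0$ is the component of $v$ on eigenvalues in $[0,2)$, and for $j\ge1$, $v_j$ is the component on eigenvalues in $[2^j,2^{j+1})$. We can take $J\lesssim L$. Put $\mu_0=1$, $\mu_j=\mu(2^j)$ for $j\ge1$, and $r_j=r(2^j)$. Then $\|v_j\|^2\le\mu_j$. Since $r(1)=r(0)$, definition (5) gives

$$\mu_j\mu_k\min(2^k,r_j)\le\Gamma\qquad\text{for }0\le j\le k,\ k\ge1.\tag{15}$$

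Expand

$$v^\top Yv=\sum_{j=0}^J\big(v_j^\top Yv_j+2v_j^\top Yw_j+2v_j^\top Yw_j'\big),$$

where $w_j$ is the sum of the $v_k$ with $k>j$ and $2^k<r_j$, and $w_j'$ is the sum of the $v_k$ with $k>j$ and $2^k\ge r_j$. We show that each term is $O(L+L\sqrt\Gamma)$. In each case we may assume that both vectors are nonzero.

*Equal levels.* By (12), $|v_j^\top Yv_j|\lesssim L+\mu_j\sqrt{L2^j}$. For $j=0$ this is $O(L)$. For $j\ge1$, the matrix $D$ has an eigenvalue of at least $2^j$, so $r_j\ge2^j$. Then (15) gives $\mu_j^22^j\le\Gamma$.

*Nearby levels.* The Rayleigh quotient of $D$ at $v_j$ is at most that at $w_j$. So (12) gives $|v_j^\top Yw_j|\lesssim L+\sqrt{L\mu_j\,w_j^\top Dw_j}$. By (15),

$$\mu_j\,w_j^\top Dw_j\le\sum_{j<k\le J,\ 2^k<r_j}\mu_j\mu_k2^{k+1}\le2J\Gamma.$$

*Distant levels.* Let $k$ be the least index included in $w_j'$, so that $\|w_j'\|^2=\mu_k$. As $w_j'\neq0$, we have $r_j\ge2^j$. Apply (13) with $x=2^{j+1}$, for which $x+r(x)\le4r_j$. Since $2^k\ge r_j$, (15) yields

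$$|v_j^\top Yw_j'|\lesssim L\sqrt{\mu_j\mu_kr_j}\le L\sqrt\Gamma.$$

Summing over the $O(L)$ values of $j$ proves (11). □

**Learning from experts.** Run Algorithm 2 on diagonal losses and hints, and play the diagonal of $W_t$. With $D_{ii}=\sum_t(z_{t,i}-m_{t,i})^2$, the bound (10) reads

$$\mathrm{Regret}(e_i)\lesssim L+\sqrt{L\,D_{ii}},\qquad L=\log\Big(3+\sum_jD_{jj}\Big).$$

Since $\sum_jD_{jj}\le4nT$, this implies (2). Unlike (2), it stays bounded as $n$ and $T$ grow, provided the total error stays bounded.

**Path length and variance.** The hints $M_t=Z_{t-1}$ give $D=\sum_t(Z_t-Z_{t-1})^2$. For $M_t=\frac1t\sum_{s<t}Z_s$, Corollary 4.4 of Steinhardt & Liang (2014) states that $D\preceq2\sum_t(Z_t-\bar Z)^2+6I$, where $\bar Z$ is the average loss. Taking the right side as $D'$ turns Theorem 4.1 into a variance bound.

**Bounds in the semidefinite order.** Up to its logarithmic factor, (1) says that $R\preceq f(D)$ for the affine function $f(x)=1/\eta+\eta x$. Algorithm 2 attains a much larger class of functions, all at once.

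**Corollary 4.3.** *Let $f$ be positive and nondecreasing, with $f(x)f(y)\ge\min\{y,r(x)\}$ for $0\le x\le y$. Then*

$$\mathrm{Regret}(U)\lesssim L^2\big(1+\operatorname{tr}(Uf(D))\big).$$

*In particular, with $d=\max(1,\operatorname{rank}D)$,*

$$\mathrm{Regret}(U)\lesssim L^2d^{1/4}\operatorname{tr}\big(U(I+D)^{1/2}\big).\tag{16}$$

*Again $D$ may be replaced throughout by any $D'\succeq D$.*

*Proof.* By Markov's inequality, $\mu(x)\le v^\top f(D)v/f(x)$. Hence $\Gamma\le(v^\top f(D)v)^2$. Apply (11) to each eigenvector of $U$ and average. For (16), take $f(x)=d^{1/4}\sqrt{1+x}$. Since $r(x)\le d(1+x)$, we have $\min\{y,r(x)\}\le\sqrt{y\,d(1+x)}\le f(x)f(y)$. □

**Comparison with earlier bounds.** Let the errors be $e_1e_1^\top$, repeated $n^2$ times, followed by $e_ie_i^\top$ once for each $i\ge2$. Then $D=\operatorname{diag}(n^2,1,\dots,1)$. Take $v=n^{-1/2}e_1+(1-1/n)^{1/2}e_2$. In (5), pairs with $y\le1$ contribute at most $1$. Pairs with $x\le1<y$ contribute at most $r(1)/n=1$. Pairs with $x>1$ contribute at most $n^2/n^2=1$. So $\Gamma\le1$, and our bound is $O(\log^2n)$.

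By contrast, $v^\top Dv\ge n$, so (1) is $\Omega(\sqrt n)$ for every $\eta$. One can also vectorize the problem and apply the three linear-optimization bounds of Chen et al. (2021) that depend only on the comparator $u$ and the errors. With $\mathcal L=\sum_t\operatorname{vec}(E_t)\operatorname{vec}(E_t)^\top$, their Euclidean forms are, up to logarithms,

$$\sqrt{\operatorname{rank}(\mathcal L)\,u^\top\mathcal Lu},\qquad\|u\|\sqrt{\operatorname{tr}\mathcal L},\qquad\sqrt{(\|u\|^2+u^\top\mathcal L^{1/2}u)\operatorname{tr}\mathcal L^{1/2}}.$$

For $u=\operatorname{vec}(vv^\top)$, each is at least $\sqrt n$.

## 5. A Matching Lower Bound

We now show that $\Gamma$ cannot be replaced by an essentially smaller quantity. This holds even for a learner who is told the spectrum of $D$ and an upper bound on the comparator's profile.

**Theorem 5.1.** *Let $n\ge2$. Let $D^*\succeq0$ and a unit vector $v^*$ satisfy $\Gamma^*=\Gamma(v^*,D^*)>4$, and let $T\ge n+2\|D^*\|+1$. For every deterministic algorithm there are losses, hints and a unit vector $v$ such that:*

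1. *$D$ has the same eigenvalues as $D^*$;*
2. *the profile of $v$ under $D$ is pointwise at most that of $v^*$ under $D^*$;*
3. *$\mathrm{Regret}(v)\ge\frac17\sqrt{\Gamma^*}$.*

*If the largest eigenvalue of $D^*$ is repeated, then $(v,D)=(Ov^*,OD^*O^\top)$ for an orthogonal matrix $O$. For randomized algorithms, the third property holds in expectation.*

The proof is in Appendix B. The adversary couples one direction of large error to many directions of small error through random signs. It then rotates the comparator to line up with those signs.

Properties 1 and 2 imply $\Gamma(v,D)\le\Gamma^*$. Hence the minimax regret over each such class of instances lies between $\frac17\sqrt{\Gamma^*}$ and $O(L^2\sqrt{\Gamma^*})$. Algorithm 2 attains the upper bound on all these classes simultaneously.

**The exponent in (4).** Take $n>16$ and $D^*=\operatorname{diag}(n,1,\dots,1)$, and let $(e_1^\top v^*)^2=n^{-1/2}$. The pair $x=1$, $y=n$ shows that $\Gamma^*\ge\sqrt n$. Properties 1 and 2 give $v^\top(I+D)^{1/2}v\le\sqrt2+\sqrt{1+1/n}\le3$. So any guarantee $R\preceq\kappa(I+D)^{1/2}$ over $T\ge3n+1$ rounds requires $\kappa\ge n^{1/4}/21$.

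**The logarithmic factor.** One factor of $L$ is necessary, by the standard halving argument (compare Cohen & Mannor, 2017). Take $n=2^k$ experts and $M_t=Z_{t-1}$. In each of $k$ rounds, a uniformly random half of the experts that still have loss $0$ switches permanently to loss $1$. Every learner loses at least $k/2=\Omega(L)$ in expectation. The surviving expert has zero loss and $\Gamma=v^\top Dv=0$.

## 6. Discussion

We have determined, up to a factor of $O(L^2)$, the best regret that can be guaranteed in terms of the spectrum of the error matrix and the profile of the comparator. A single tuning-free algorithm attains it. Relative to earlier tuning-free bounds, the gain is in the logarithmic factor for experts and can be polynomial for matrices.

Three questions remain. First, the right power of $L$ in (11) lies between $1$ and $2$, and we do not know its value. Second, the adversary in Theorem 5.1 chooses the hints, as (1) and Theorem 4.1 allow. We have not proved a lower bound for every spectrum under one fixed rule such as $M_t=Z_{t-1}$. Third, our analysis assumes the exact solution of a convex program with $O(L^2)$ spectral terms in each round, whereas AMEG-Path computes one matrix exponential. It would be useful to attain (11) at the lower cost.

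## Appendix

Appendix A proves the separation from AMEG-Path, and Appendix B proves the lower bound.

### A. Proof of Proposition 2.2

Let $N$ be large and even, $T=2N+1$, $a=N^{-1/4}$, and $v=\sqrt{1-a^2}\,e_1+ae_2$. The losses are

$$Z_t=\begin{cases}(-1)^{t-1}e_2e_2^\top&1\le t\le N,\\0&t=N+1,\\I-vv^\top&N+2\le t\le T.\end{cases}$$

They sum to $N(I-vv^\top)$, so $v$ is the best comparator and its total loss is zero.

**Algorithm 2.** We have

$$D=(4N-2)e_2e_2^\top+I-vv^\top\preceq D':=I+4Ne_2e_2^\top,$$

and $v^\top(I+D')^{1/2}v\le4$. By (16), applied with $D'$, the regret is $O(\log^2T)$.

**AMEG-Path.** In the first $N$ rounds $W_t$ is diagonal, and only the exponent of $e_2$ changes. That exponent is smaller in each even round than in the preceding odd round. So each such pair of rounds has nonnegative total loss. All later losses are positive semidefinite, so it suffices to find $\Omega(N^{1/4})$ loss among them.

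In round $N+1+k$, for $2\le k\le N$, the algorithm plays $W\propto\exp(\eta K)$, where

$$K=(k+\eta)vv^\top-s\,e_2e_2^\top,\qquad s=\eta(4N-2).$$

Its loss in that round is $1-v^\top Wv$.

*Small steps: $\eta\le N^{-1/4}$.* The loss is at least $e_3^\top We_3\ge\frac13\exp(-\eta(k+\eta))$. This is at least $\frac13\exp(-2)$ for $k\le N^{1/4}$, giving a total of $\Omega(N^{1/4})$.

*Large steps: $\eta>N^{-1/4}$.* For $k\le N^{3/4}$ we have $k+\eta\le s$. So the two eigenvalues of $K$ in the plane of $e_1,e_2$ differ by at most $2s$. Let $\theta$ be the angle between $v$ and one of the corresponding eigenvectors, and let $v_\perp$ be a unit vector in this plane orthogonal to $v$. Then

$$sa\sqrt{1-a^2}=|v_\perp^\top Kv|\le2s\,|\sin\theta\cos\theta|.$$

Since $W$ has the same eigenvectors as $K$,

$$1-v^\top Wv\ge\min(\sin^2\theta,\cos^2\theta)\ge\sin^2\theta\cos^2\theta\ge a^2/8.$$

The total over these rounds is $\Omega(N^{3/4}a^2)=\Omega(N^{1/4})$. □

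### B. Proof of Theorem 5.1

In this proof $P_x$, $\mu$ and $r$ refer to $(v^*,D^*)$. All signs $\pm$ are independent and uniform. If $g$ is a weighted sum of such signs, then $\mathbb Eg^4\le3(\mathbb Eg^2)^2$, and Hölder's inequality gives

$$\mathbb E|g|\ge\sqrt{\mathbb Eg^2/3}.\tag{17}$$

**The adversary.** Each construction has two phases. The first has at most $n+\|D^*\|$ rounds, with deterministic hints and independent mean-zero losses. Let $S=-\sum_tZ_t$ and $D^\circ=\sum_tE_t^2$ over this phase. Depending on the signs, we choose an orthogonal matrix $O$ such that

$$D^\circ\preceq OD^*O^\top.\tag{18}$$

The second phase has $k=\lceil\|D^*\|\rceil$ rounds with

$$Z_t=0,\qquad M_t=\big((OD^*O^\top-D^\circ)/k\big)^{1/2}.$$

These hints have norm at most $1$. Any remaining rounds have zero losses and hints. Thus $D=OD^*O^\top$.

The comparator is $v=Ov^*$, with one exception noted below. The learner's expected loss is zero, so

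$$\mathbb E\,\mathrm{Regret}(v)=\mathbb E\,v^\top Sv.$$

It suffices to make this at least $\sqrt{\Gamma^*/48}$.

**A single direction.** Let $z>0$ satisfy $\mu(z)>0$, and put $c=P_zv^*/\sqrt{\mu(z)}$. Play $\lceil z\rceil$ rounds with $M_t=0$ and $Z_t=\pm\sqrt{z/\lceil z\rceil}\,cc^\top$. Then $S=g\,cc^\top$ with $\mathbb Eg^2=z$, and $D^\circ=z\,cc^\top\preceq zP_z\preceq D^*$.

If $g>0$, take $O=I$, so that $v^\top Sv=g\mu(z)$. If $g\le0$, we arrange $v\perp c$ as follows.

- If $P_z$ has rank at least two, let $O$ swap $c$ with a unit vector orthogonal to it in the range of $P_z$, and fix the complement of the pair. Then $O$ commutes with $P_z$, so (18) holds, and $Ov^*\perp c$.
- If $P_z$ has rank one, take $O=I$ and let $v$ be an eigenvector for the smallest eigenvalue of $D^*$. Its profile is at most that of $v^*$. This is the exception, and it cannot occur if the largest eigenvalue is repeated.

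By (17) and the symmetry of $g$,

$$\mathbb E\,v^\top Sv=\mu(z)\,\mathbb E\max(g,0)\ge\mu(z)\sqrt{z/12}.\tag{19}$$

**Reduction to the main case.** Let $x\le y$ attain the maximum in (5). If $x<1$ we may replace it by $0$, so assume $x=0$ or $x\ge1$. Put $\bar x=\max(x,1)$. Since $y\ge\Gamma^*>4$, we have $\bar x\le y$.

If $\mu(x)\le2\mu(y)$, then $\Gamma^*\le2\mu(y)^2y$, and (19) with $z=y$ suffices. If $r(x)\le4\bar x$, then $\Gamma^*\le4\bar x\mu(x)^2$. This forces $\bar x=x>1$, and (19) with $z=x$ suffices. So assume

$$\mu(x)>2\mu(y),\qquad r(x)>4\bar x.$$

Define

$$b=\sqrt{\mu(y)},\qquad a=\sqrt{\mu(x)-\mu(y)},\qquad c=\frac{P_yv^*}b,\qquad u=\frac{(P_x-P_y)v^*}a.$$

The vectors $c$ and $u$ are orthonormal, with $c^\top v^*=b$ and $u^\top v^*=a$.

Let $K=\min(D^*,\bar x)-\bar x\,cc^\top$, where the minimum acts on eigenvalues. Then $0\preceq K\preceq\bar xI$ and $Kc=0$. Since $D^*-\min(D^*,\bar x)\succeq(y-\bar x)P_y$, we also have

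$$y\,cc^\top+K\preceq D^*.\tag{20}$$

Let $K'=K-Kuu^\top K/(u^\top Ku)$, or $K'=K$ if $Ku=0$. Then $0\preceq K'\preceq K$ and $K'c=K'u=0$. Moreover,

$$\operatorname{tr}K'\ge r(x)-2\bar x\ge r(x)/2.$$

So we can choose $\theta\in(0,\frac12]$ with $s:=\theta\operatorname{tr}K'=\frac14\min\{y,r(x)\}$. As $a^2\ge\mu(x)/2$,

$$a^2b^2s\ge\Gamma^*/8.\tag{21}$$

Write $\theta K'=\sum_l\sigma_lf_lf_l^\top$, with $\sigma_l>0$ and orthonormal vectors $f_l$ orthogonal to $c$ and $u$. Put $F_l=cf_l^\top+f_lc^\top$. Then $\|F_l\|=1$ and $F_l^2=cc^\top+f_lf_l^\top$.

**The case $x\ge1$.** For each $l$, play $\lceil\sigma_l\rceil$ rounds with $M_t=0$ and $Z_t=\pm\sqrt{\sigma_l/\lceil\sigma_l\rceil}\,F_l$. This takes at most $s+n$ rounds, and

$$D^\circ=s\,cc^\top+\theta K',\qquad S=cg^\top+gc^\top,$$

where $g=\sum_lg_lf_l$ and $\mathbb Eg_l^2=\sigma_l$. By Jensen's inequality and (17),

$$\mathbb E\|g\|\ge\Big(\sum_l(\mathbb E|g_l|)^2\Big)^{1/2}\ge\sqrt{s/3}.$$

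If $g=0$, take $O=I$; then (18) follows from (20). Otherwise let $w=g/\|g\|$ and $\Pi=I-ww^\top$. Any $A\succeq0$ satisfies $A\preceq2(I-\Pi)A(I-\Pi)+2\Pi A\Pi$. Since $2\theta\le1$, this gives

$$\theta K'\preceq x\,ww^\top+\Pi K'\Pi.$$

The matrix $\Pi K'\Pi$ vanishes on $c$ and $w$. Its sorted eigenvalues are at most those of $K'$, which vanishes on $c$ and $u$. Choose $O$ with $Oc=c$ and $Ou=w$ that maps a sorted eigenbasis of $K'$ on $\{c,u\}^\perp$ to a sorted eigenbasis of $\Pi K'\Pi$ on $\{c,w\}^\perp$. Then $\Pi K'\Pi\preceq OK'O^\top$.

In the present case $Ku=xu$, so $K=x\,uu^\top+K'$. Hence $D^\circ\preceq O(y\,cc^\top+K)O^\top$, and (20) gives (18). Finally $v^\top Sv=2ab\|g\|$. By (21), its expectation is at least $\sqrt{\Gamma^*/6}$.

**The case $x=0$.** Now $\sigma_l\le\frac12$. For each $l$, play one round with

$$M_t=-\tfrac12\sqrt{\sigma_l}\,F_l,\qquad Z_t=\pm\tfrac12\sqrt{\sigma_l}\,F_l.$$

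Call $l$ *quiet* if $Z_t=M_t$. Otherwise $E_t=\sqrt{\sigma_l}\,F_l$. Again $S=cg^\top+gc^\top$ with $g$ in the span of the $f_l$, and the quiet part of $g$ is

$$g'=\tfrac12\sum_{l\text{ quiet}}\sqrt{\sigma_l}\,f_l.$$

We have $\mathbb E\|g'\|^2=s/8$ and $\|g'\|\le\sqrt s/2$, so $\mathbb E\|g'\|\ge\sqrt s/4$.

The matrix $D^\circ=\sum_{l\text{ not quiet}}\sigma_lF_l^2$ vanishes on $u$ and $g'$, and $D^\circ\preceq D^*$ by (20). If $g'=0$, take $O=I$. Otherwise let $O$ swap the orthonormal vectors $u$ and $g'/\|g'\|$ and fix their complement. In both cases $D^\circ=OD^\circ O^\top\preceq OD^*O^\top$, which is (18).

Since $x=0$, we have $v^*=bc+au$, and so $v^\top Sv=2ab\|g'\|$. By (21), its expectation is at least $\sqrt{\Gamma^*/32}$.

In every case the expected regret is at least $\sqrt{\Gamma^*/48}\ge\frac17\sqrt{\Gamma^*}$. Against a deterministic algorithm, some outcome of the signs attains this value. □
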